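# The Gaussian-Smoothed Sliced Wasserstein Distance as a Privacy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian-smoothed sliced Wasserstein distance is computed from double empirical measures: the records are projected, perturbed with Gaussian noise, and sorted. We ask how much such a release reveals about a given dataset, and show that the answer is the smoothed distance itself. Consider any two datasets of $n$ points, released along $L$ directions at noise level $\sigma$. The Kullback–Leibler divergence between the releases is at least $nL/(2\sigma^2)$ times the squared distance smoothed at level $\sigma$. Up to an additive error $\eta$, it is at most $CnL/\sigma^2$ times the squared distance smoothed at level $c\sigma/\sqrt{\log(nL/\eta)}$. The constants are universal, the data are arbitrary, and the factor $\sqrt{\log n}$ is optimal. For datasets that differ in one record, the level $\sigma/2$ suffices and there is no additive error. The bounds extend to all Rényi orders, and determine for each pair of datasets the noise scale at which the releases become indistinguishable.

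## 1 Introduction

Sliced Wasserstein distances compare distributions through one-dimensional projections, where optimal transport reduces to sorting. Rakotomamonjy and Ralaivola (2021) added Gaussian noise to the projections to make the comparison private, and Greenewald et al. (2024) corrected and extended the privacy analysis. Alaya et al. (2024) studied the resulting distance $\mathrm{G}_\sigma\mathrm{SW}$, a sliced version of the smooth Wasserstein distance (Goldfeld et al., 2020; Nietert et al., 2021). They isolated the object from which it is computed, the *double empirical measure*, and raised the issue of how the noise level trades privacy against utility.

In these works, privacy comes from the Euclidean sensitivity of the matrix of projections. This treats the noisy projections as labelled. A double empirical measure has no labels, so each record is hidden among the others, to an extent that depends on the whole dataset. This leaves a basic question: given two datasets, how well can their double empirical measures be told apart?

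We answer it in terms of $\mathrm{G}_\sigma\mathrm{SW}$.

- For **every pair of datasets**, the privacy loss lies between two smoothed distances whose smoothing levels differ by a factor of order $\sqrt{\log n}$ (Theorem 1).
- This factor **cannot be improved** (Proposition 3).
- For datasets that **differ in one record**, it can be replaced by $2$ (Theorem 4).

The solution of an equation involving $\mathrm{G}_\sigma\mathrm{SW}$ therefore plays the role that sensitivity plays for the classical Gaussian mechanism (Corollary 5). It can be smaller than the sensitivity by a factor of order $\sqrt n$.

**Comparison with previous works.** One slice of the release is a shuffled Gaussian mechanism. Amplification by shuffling has mostly been studied in the worst case over datasets that differ in one record (Balle et al., 2019; Feldman et al., 2021). For Gaussian noise, Liew and Takahashi (2022) computed the Rényi divergence of one particular pair, and Takagi and Liew (2026) gave asymptotic worst-case upper and lower bounds. Shvets (2026) studied asymptotics for datasets of fixed composition. Our bounds are non-asymptotic and two-sided for each pair, in the spirit of per-instance privacy (Wang, 2019). The two datasets may differ in all their records.

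In statistics, the law of one slice is called a Gaussian permutation mixture. The closest work is that of Han and Niles-Weed (2024). They compare a permutation mixture with its i.i.d. counterpart, and bound the distance between two mixtures that differ in one component. For Gaussian components, their bounds are uniform over means in a bounded interval, with constants exponential in a power of its length divided by $\sigma$. To our knowledge, no characterization for arbitrary pairs of means was known.

Our lower bounds follow quickly from Talagrand's inequality. The contribution lies in the upper bounds and their optimality. The proofs use several known ideas: orthogonal expansions of permutation mixtures (Han and Niles-Weed, 2024), moment matching (Wu and Yang, 2020), and moving a point by shifting a chain of other points, as in the study of perturbed lattices (Peres and Sly, 2014).

**Layout of the paper.** Section 2 fixes the notation. Section 3 states the results, Section 4 works out an example, and Section 5 discusses limitations. The proofs are in the appendix.

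## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants, which may change from line to line. We write $\mathcal N_\sigma=\mathcal N(0,\sigma^2)$, $\phi_\sigma$ for its density, and $\Phi$ for the standard normal distribution function. The quadratic Wasserstein distance is $W_2$ and total variation is $\mathrm{TV}$. The Rényi divergence is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP)^\alpha(dQ)^{1-\alpha}.$$
It is nondecreasing in $\alpha$, and $D_1=\mathrm{KL}$. Two laws are *$(\varepsilon,\delta)$-indistinguishable* if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for every event $A$.

**Gaussian-smoothed sliced Wasserstein distance.** Let $X,Y\in(\mathbb R^d)^n$ be two datasets, with empirical measures $\hat\mu_n,\hat\nu_n$. Let $\mathcal R_u\mu$ be the image of $\mu$ under $x\mapsto u^\top x$. For public unit vectors $u_1,\dots,u_L$, set
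$$\widehat{\mathrm{G}_\sigma\mathrm{SW}}{}^2(\hat\mu_n,\hat\nu_n)=\frac1L\sum_{l=1}^LW_2^2\big(\mathcal R_{u_l}\hat\mu_n*\mathcal N_\sigma,\ \mathcal R_{u_l}\hat\nu_n*\mathcal N_\sigma\big).$$
Its expectation over uniform directions is $\mathrm{G}_\sigma\mathrm{SW}^2(\hat\mu_n,\hat\nu_n)$. It is nonincreasing in $\sigma$, because convolution contracts $W_2$. It is also continuous, because $W_2(\mu*\mathcal N_s,\mu*\mathcal N_t)\le|s-t|$.

**Double empirical measures.** Following Alaya et al. (2024), each record receives one noise variable in each slice. We denote by $\mathcal M_\sigma(X)$ the joint law of
$$\hat{\hat\mu}_{n,l}=\frac1n\sum_{i=1}^n\delta_{u_l^\top X_i+Z_{il}},\qquad l=1,\dots,L.$$
The $Z_{il}\sim\mathcal N_\sigma$ are independent across records and slices, as in Rakotomamonjy and Ralaivola (2021). Any sliced divergence computed from these measures is a post-processing of this release.

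For $x\in\mathbb R^n$, let $P_x^\sigma$ be the law of $\operatorname{sort}(x+\sigma Z)$, where $Z$ is standard Gaussian. This is the law of one slice. We also allow complex means. For $z\in\mathbb C^n$, $P_z^\sigma$ is the image under sorting of the complex measure $\prod_i\phi_\sigma(t_i-z_i)\,dt$, which has total mass one.

## 3 Theoretical properties

### 3.1 Arbitrary pairs of datasets

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds. For all $n,d,L$, all datasets $X,Y\in(\mathbb R^d)^n$, all directions, and all $\sigma>0$, $\alpha\ge1$, $\eta\in(0,\frac12]$,*
$$\frac{nL}{2\sigma^2}\,\widehat{\mathrm{G}_\sigma\mathrm{SW}}{}^2(\hat\mu_n,\hat\nu_n)\ \le\ D_\alpha\big(\mathcal M_\sigma(X)\,\|\,\mathcal M_\sigma(Y)\big)\ \le\ \frac{C\alpha\, nL}{\sigma^2}\,\widehat{\mathrm{G}_{\sigma'}\mathrm{SW}}{}^2(\hat\mu_n,\hat\nu_n)+\eta,$$
*where $\sigma'=c\sigma/\sqrt{\alpha\log(nL/\eta)}$.*

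If the directions are drawn uniformly and published, averaging gives the same statement for $\alpha=1$ with the distance $\mathrm{G}_\sigma\mathrm{SW}$ itself.

With $\sigma'=0$, the upper bound is the usual bound for the Gaussian mechanism, applied to sorted projections. The theorem says that differences erased by smoothing are also invisible to every test. This is not automatic, since the smoothed measure is only the mean of a double empirical measure, and a test can use correlations of any order.

The proof starts with data in a short interval. For $z\in\mathbb C^m$, let $[z]$ be the functional $f\mapsto\sum_if(z_i)$. For a linear functional $\lambda$ on polynomials, set
$$\|\lambda\|_{a,R}=\sup_{k\ge0}R^{-k}\big|\lambda\big((t-a)^k\big)\big|.$$

**Proposition 2.** *Let $a\in\mathbb R$, $R>0$ and $\sigma=200R$. If all entries of $x\in\mathbb R^m$ and $z\in\mathbb C^m$ lie within distance $R$ of $a$, then*
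$$\int\Big|\frac{dP_z^\sigma}{dP_x^\sigma}\Big|^2dP_x^\sigma\le\exp\Big(\frac{\|[z]-[x]\|_{a,R}^2}{m}\Big).$$

Let us sketch how Theorem 1 follows. Cutting the line into short intervals does not work directly, because sharp cuts create moment differences that the smoothed distance does not control. We splice the two datasets smoothly instead, following each of them on alternate intervals. The splice is not a dataset, but it is well approximated by a dataset $z$ with *complex* entries. Grouping the intervals in one way shows that $P_z^\sigma$ is close to the first release. Grouping them in the other way shows that it is close to the second.

### 3.2 Noise-level dependencies

The change of smoothing level in Theorem 1 is necessary, and has the right order in $n$.

**Proposition 3.** *Let $d=L=1$. There is a universal $C_0$ and, for all large $n$, datasets $X,Y\in\mathbb R^n$ such that $\mathrm{TV}(\mathcal M_1(X),\mathcal M_1(Y))\to1$, although*
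$$n\,\widehat{\mathrm{G}_s\mathrm{SW}}{}^2(\hat\mu_n,\hat\nu_n)\le\frac1n\qquad\text{for all }s\ge\frac{C_0}{\sqrt{\log n}}.$$

The proof also shows that $n$ i.i.d. draws from $\hat\mu_n*\mathcal N_1$ cannot be distinguished from $n$ i.i.d. draws from $\hat\nu_n*\mathcal N_1$. Drawing once from each mixture component can thus reveal much more than sampling from the mixture.

For the pairs that define differential privacy, the logarithm disappears.

**Theorem 4.** *If $X$ and $Y$ differ in one record, then Theorem 1 holds with $\eta=0$ and $\sigma'=\sigma/(2\sqrt\alpha)$.*

### 3.3 Privacy calibration

Define the *effective sensitivity* $\sigma_*=\sigma_*(X,Y)$ as the unique nonnegative solution of
$$\sigma_*^2=nL\,\widehat{\mathrm{G}_{\sigma_*}\mathrm{SW}}{}^2(\hat\mu_n,\hat\nu_n).$$

**Corollary 5.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$.*

1. *If $\sigma\le\sigma_*$, then $\mathrm{TV}(\mathcal M_\sigma(X),\mathcal M_\sigma(Y))\ge1-\exp(-\sigma_*^2/(8\sigma^2))$.*
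2. *If $X,Y$ differ in one record and $\sigma\ge C\sigma_*\sqrt{\log(1/\delta)}/\varepsilon$, the releases are $(\varepsilon,\delta)$-indistinguishable.*
3. *For arbitrary $X,Y$, the same conclusion holds if $\sigma\ge C\sigma_*\sqrt{\log(2nL)\log(1/\delta)}/\varepsilon$.*

Item 2 is the classical calibration of the Gaussian mechanism, with $\sigma_*$ in place of the sensitivity. Item 1 shows that no quantity of smaller order can take its place.

## 4 An illustration

Take $d=L=1$ and $n=k^2$ with $k\ge2$. Let $X$ have $k$ records at each of the points $0,\frac1{k-1},\dots,1$. Let $Y$ be obtained by moving one record from $0$ to $1$.

The labelled sensitivity is $1$. The distance between the sorted datasets is $(k-1)^{-1/2}$, which has order $n^{-1/4}$. We claim that $\sigma_*$ has order $n^{-1/2}$.

The means differ by $1/n$, so $\sigma_*^2\ge1/n$. For the converse, take $s=1/k\le\sigma_*$. The smoothed distribution functions differ by $g/n$, where $g(t)=\Phi(t/s)-\Phi((t-1)/s)$ has integral one. The density $f$ of $\hat\mu_n*\mathcal N_s$ satisfies $f\ge cg$: use the nearest grid point inside $[0,1]$, and a monotone Riemann sum outside. The inequality $W_2^2\le4\int(F-\tilde F)^2/f$ for distribution functions $F,\tilde F$ with $F'=f$ (Peyre, 2018) gives
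$$\sigma_*^2\le nW_2^2(\hat\mu_n*\mathcal N_s,\hat\nu_n*\mathcal N_s)\le C/n.$$

By Corollary 5, noise of order $n^{-1/2}$ is both necessary and sufficient to hide this change, for fixed $\varepsilon$ and $\delta$.

## 5 Conclusion

The Gaussian-smoothed sliced Wasserstein distance was introduced as a quantity that can be computed privately. We have shown that it also measures the privacy loss of that computation, for every pair of datasets, up to an optimal change of smoothing level.

The results have three limitations. The constants are large and have not been optimized. The two bounds use different smoothing levels, so they locate the critical noise scale but need not determine the divergence at a given $\sigma$ within a constant factor. Finally, $\sigma_*$ depends on the data, so a mechanism that tunes its noise to $\sigma_*$ must estimate it privately. Designing such a mechanism, and treating non-Gaussian smoothing, are natural next steps.

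## Appendix A. Proofs

For $x,y\in\mathbb R^n$, write $\mu_x=\frac1n\sum_i\delta_{x_i}$ and
$$T_s(x,y)=nW_2^2(\mu_x*\mathcal N_s,\mu_y*\mathcal N_s).$$
Rényi divergences add over the slices, and $nL\,\widehat{\mathrm{G}_s\mathrm{SW}}{}^2$ is the sum of their $T_s$. It is therefore enough to prove Theorems 1 and 4 for one slice, and to apply the result with $\eta/L$. The statements are invariant under a common rescaling of data and noise.

For measures on sorted vectors, let $P\star Q$ be the image of $P\otimes Q$ under merging. This product is bilinear, commutative and associative. For a probability $P$ and a complex measure $Q\ll P$, put $\mathcal E(Q|P)=\int|dQ/dP|^2dP$. By the conditional Jensen inequality, $\mathcal E$ does not increase when both measures are pushed forward by the same map. In particular, it is submultiplicative under $\star$.

We write $p_a=\phi_1(\cdot-a)$, and $\|f\|_b^2=\int|f|^2/p_b$ for real $b$. A Gaussian integral gives
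$$\|p_a\|_b=e^{|a-b|^2/2}\qquad(a\in\mathbb C).\tag{1}$$

### A.1 Transport and Rényi divergences

We use two classical inequalities.

- **Talagrand (1996).** If $\gamma=\mathcal N(x,\sigma^2I)$, then $W_2^2(J,\gamma)\le2\sigma^2\mathrm{KL}(J\|\gamma)$ for every probability $J$.
- **Reverse hypercontractivity (Borell, 1982).** Let $\alpha>1$, and let $U,V$ be standard Gaussian vectors with correlation $\alpha^{-1/2}$. For $f>0$,
$$\mathbf E\big[\mathbf E[f(U)\mid V]^{1-\alpha}\big]\le\exp\big((1-\alpha)\,\mathbf E\log f(U)\big).$$

**Lemma 6.** *For $x,y\in\mathbb R^n$:*

(a) $T_\sigma(x,y)\le W_2^2(P_x^\sigma,P_y^\sigma)\le\|x-y\|^2$.

(b) $W_2^2(J,P_x^\sigma)\le2\sigma^2\mathrm{KL}(J\|P_x^\sigma)$ *for every probability $J$.*

(c) $\mathrm{KL}(P_x^\sigma\|P_y^\sigma)\le W_2^2(P_x^\tau,P_y^\tau)/(2(\sigma^2-\tau^2))$ *for $\tau<\sigma$.*

(d) $D_\alpha(P_x^\sigma\|P_y^\sigma)\le\mathrm{KL}(P_x^{\sigma/\sqrt\alpha}\|P_y^{\sigma/\sqrt\alpha})$ *for $\alpha\ge1$.*

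*Proof.* (a) Let $(U,V)$ couple the two laws and let $I$ be an independent uniform index. Then $(U_I,V_I)$ couples the smoothed measures. The second inequality holds because sorting is 1-Lipschitz.

(b) Apply Talagrand's inequality to the measure with density $(dJ/dP_x^\sigma)\circ\operatorname{sort}$ with respect to $\mathcal N(x,\sigma^2I)$, and then sort.

(c) Let $(U,V)$ couple $P_x^\tau$ and $P_y^\tau$ optimally, and let $v^2=\sigma^2-\tau^2$. Then $P_x^\sigma=\mathbf EP_U^v$ and $P_y^\sigma=\mathbf EP_V^v$. Use joint convexity and $\mathrm{KL}(P_U^v\|P_V^v)\le\|U-V\|^2/(2v^2)$.

(d) Let $\alpha>1$, $\tau=\sigma/\sqrt\alpha$, $A=x+\tau Z$ and $B=A+\sqrt{\sigma^2-\tau^2}\,Z'$. After standardization, $A$ and $B$ have correlation $\alpha^{-1/2}$. For $f=(dP_y^\tau/dP_x^\tau)\circ\operatorname{sort}$, we have
$$\frac{dP_y^\sigma}{dP_x^\sigma}(\operatorname{sort}B)=\mathbf E[f(A)\mid\operatorname{sort}B].$$
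Jensen's inequality and reverse hypercontractivity give
$$e^{(\alpha-1)D_\alpha(P_x^\sigma\|P_y^\sigma)}\le\mathbf E\big[\mathbf E[f(A)\mid B]^{1-\alpha}\big]\le e^{(\alpha-1)\mathrm{KL}(P_x^\tau\|P_y^\tau)}.\qquad\square$$

Parts (a) and (b) prove the lower bound in Theorems 1 and 4. By (d), the upper bounds need only be proved for $\alpha=1$.

### A.2 Proof of Proposition 2: data in a short interval

Assume $a=0$, $\sigma=1$ and $R=1/200$. With $\Delta=\|[z]-[x]\|_{0,R}$,
$$\sum_{k\ge1}100^k\Big|\sum_iz_i^k-\sum_ix_i^k\Big|\le\Delta.\tag{2}$$

*Step 1: an algebra.* Expand $p_w=p_0+2\sum_{k\ge1}w^kf_k$. Each $f_k$ has integral zero. By (1) and Cauchy's estimate on $|w|=1$, we have $\|f_k\|_{L^1}\le\|f_k\|_b\le1$ whenever $|b|\le R$.

Let $\mathcal A$ be the commutative Banach algebra of formal series in $\xi_1,\xi_2,\dots$, normed by the sum of the moduli of the coefficients. Put $\psi(w)=2\sum_{k\ge1}w^k\xi_k$. For $|w|\le1/100$ and $\zeta\in\mathbb C$ with $|\zeta|=r\ge1/10$,
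$$\|\psi(w)\|\le\frac2{99}\le\frac r4,\qquad\big\|\log(1+\psi(w)/\zeta)\big\|\le\frac1{10r}.$$
The logarithm is analytic in $w$, so its $k$-th Taylor coefficient has norm at most $100^k/(10r)$. By (2), the ratio
$$\Omega(\zeta)=\prod_{i=1}^m\frac{\zeta+\psi(z_i)}{\zeta+\psi(x_i)}$$
satisfies $\|\Omega(\zeta)-1\|\le e^{\Delta/(10r)}-1$.

*Step 2: Newton interpolation.* Successive division by monic polynomials in $\zeta$ gives
$$\prod_{i=1}^m(\zeta+\psi(z_i))=\sum_{k=0}^mc_k\prod_{i>k}(\zeta+\psi(x_i)),\tag{3}$$
where $c_0=1$ and $c_k\in\mathcal A$ is homogeneous of degree $k$ in the variables $\xi$. For $k\ge1$,
$$c_k=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}(\Omega(\zeta)-1)\prod_{i<k}(\zeta+\psi(x_i))\,d\zeta.$$
Indeed, after inserting (3), the terms of index below $k$ are polynomials, and those of index above $k$ are $O(\zeta^{-2})$ at infinity.

Choosing $r=\frac1{10}\max(1,\Delta/k)$ gives
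$$\|c_k\|\le\Big(\frac{\max(1,\Delta/k)}8\Big)^k\big(e^{\min(\Delta,k)}-1\big)\le b_k:=\begin{cases}(\Delta/(2k))^k,&k\le\Delta,\\ 2^{-k}\Delta,&k>\Delta.\end{cases}$$

*Step 3: averaging over orderings.* In (3), replace $\zeta$ by $p_0$, each $\xi_k$ by $f_k$, and the product by $\star$. All series converge in total variation. The left side becomes $P_z^1$.

Let $\gamma=\mathcal N(x,I)$. In $c_k$, replace each monomial $\xi_{j_1}\cdots\xi_{j_k}$ by $\prod_{i\le k}f_{j_i}(t_i)/p_{x_i}(t_i)$. This gives a function $H_k$ of $t_1,\dots,t_k$, centered in each variable, with $\|H_k\|_{L^2(\gamma)}\le b_k$. Identity (3) says that $P_z^1$ is the image of $(1+\sum_{k\ge1}H_k)\gamma$ under sorting.

Repeat this for every ordering of $x_1,\dots,x_m$ and average. Then $P_z^1$ is the image of $H\gamma$, where
$$H=1+\sum_{\emptyset\ne S\subset\{1,\dots,m\}}\binom m{|S|}^{-1}H_S.$$
Each $H_S$ depends only on $(t_i)_{i\in S}$, is centered in each of these variables, and has norm at most $b_{|S|}$. The terms are therefore orthogonal. Since $\binom mk\ge(m/k)^k\ge m/k$,
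$$\mathcal E(P_z^1|P_x^1)\le1+\sum_{k=1}^m\frac{b_k^2}{\binom mk}\le1+\sum_{k\ge1}\Big(\frac{\Delta^2}{4mk}\Big)^k+\frac{\Delta^2}m\sum_{k\ge1}\frac k{4^k}.$$
The right side is at most $e^{\Delta^2/(4m)}+4\Delta^2/(9m)\le e^{\Delta^2/m}$. $\square$

### A.3 Complex datasets and smooth cutoffs

The first lemma replaces a functional by a complex dataset.

**Lemma 7.** *Let $m\ge1$ be an integer, and suppose that $\lambda(1)=m$ and $\|\lambda\|_{0,B}\le m$. Put*
$$\theta=\min\Big\{1,\ \inf_{v\in[-B,B]^m}\|\lambda-[v]\|_{0,B}\Big\}.$$
*For $R\ge16B$, there is $z\in\mathbb C^m$ with $|z_i|\le R$ and $\|[z]-\lambda\|_{0,R}\le(16B/R)^m\theta$.*

*Proof.* Let $\Psi(w)=\exp(-\sum_{k\ge1}\lambda(t^k)w^k/k)$. On $|w|\le1/(2B)$ the exponent has modulus at most $m\log2$, so $2^{-m}\le|\Psi|\le2^m$.

For $v\in[-B,B]^m$, the same construction applied to $[v]$ gives the polynomial $\prod_i(1-v_iw)$. On that disc, it differs from $\Psi$ by at most $2^m\|\lambda-[v]\|_{0,B}$. Hence, for $k>m$, the $k$-th Taylor coefficient of $\Psi$ has modulus at most $2^m\theta(2B)^k$.

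Write the Taylor polynomial of $\Psi$ of order $m$ as $\Psi_m(w)=\prod_{i=1}^m(1-z_iw)$. Summing the tail of the series gives, for $|w|\le2/R$,
$$|\Psi_m/\Psi-1|\le\tfrac13(16B/R)^m\theta\le\tfrac13.$$
So $\Psi_m$ has no zero in this disc, and $|z_i|\le R/2$. Moreover,
$$\log(\Psi_m/\Psi)=-\sum_{k\ge1}([z]-\lambda)(t^k)\,\frac{w^k}k$$
is bounded there by $(16B/R)^m\theta$. Cauchy's estimate and $k2^{-k}\le1$ finish the proof. $\square$

Now fix $M\ge1$ and $s=(32M)^{-1/2}$. Let $\varrho(t)=\min\{1,\max\{0,t+\frac12\}\}$ and $\Theta^\circ=\varrho*\phi_{\sqrt2s}$. Let $\Theta$ equal $\Theta^\circ$ on $[-1,1]$, $0$ to the left of this interval, and $1$ to its right. Write $\Theta_a=\Theta(\cdot-a)$.

For $x,y\in\mathbb R^n$ and an interval $I$, put
$$\Lambda=[y]-[x],\qquad G(t)=\#\{i:x_i\le t\}-\#\{i:y_i\le t\},\qquad S(I)=\int_I|G*\phi_s|+ne^{-M}.$$

**Lemma 8.** *There is a universal $C_1\ge1$ such that, for $0\le a\le b\le40$ and integers $k\ge0$,*
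$$|\Lambda(\Theta_a)|\le C_1S([a-2,a+2]),\qquad\big|\Lambda\big((\Theta_a-\Theta_b)t^k\big)\big|\le C_1^{k+1}S([a-2,b+2]).$$

*Proof.* If $k\ge M$, the second bound follows from $|(\Theta_a-\Theta_b)t^k|\le41^k\le(41e)^ke^{-M}$. So assume $k<M$.

For $|t|\ge1$, we have $|\Theta-\Theta^\circ|(t)\le e^{-2Mt^2}$ and $(|t|+40)^k\le41^ke^{Mt^2}$. Replacing $\Theta$ by $\Theta^\circ$ therefore changes either test function by at most $2\cdot41^ke^{-M}$ uniformly. This changes $\Lambda$ by an admissible amount.

For smooth $g$, we have $\Lambda(g)=\int g'G$. The derivatives of the modified test functions have the form
$$t^k(v_1*\phi_{\sqrt2s})+kt^{k-1}(v_2*\phi_{\sqrt2s}),$$
where $v_1,v_2$ are bounded by one and supported in $[a-\frac12,b+\frac12]$. For the first test function, take $b=a$ and $k=0$.

Let $v$ be either of these functions, and let $w\in\mathbb C$ with $|w|\le M$. Completing the square gives $e^{wt}(v*\phi_{\sqrt2s})=h_w*\phi_s$, where
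$$h_w(t)=e^{s^2w^2}\int v(u)\,e^{wu}\,\phi_s(t-u-2s^2w)\,du.$$
This function satisfies
$$|h_w(t)|\le e^{42|w|}\,(|v|*\phi_s)(t-2s^2\operatorname{Re}w).$$
The last factor is at most one. Since $2s^2|w|\le1/16$, its integral outside $[a-2,b+2]$ is at most $Ce^{-M}$. As $|G*\phi_s|\le n$,
$$\Big|\int e^{wt}(v*\phi_{\sqrt2s})\,G\Big|=\Big|\int h_w\,(G*\phi_s)\Big|\le Ce^{42|w|}S([a-2,b+2]).$$
For $0\le j\le M$, Cauchy's estimate on $|w|=j$ now bounds $|\int t^j(v*\phi_{\sqrt2s})G|$ by $Ce^{42j}S([a-2,b+2])$. Apply this to the two terms of the derivative. $\square$

### A.4 Proof of Theorem 1: arbitrary datasets

We show that there is a universal $\tau$ such that, for $M\ge1+\log n$ and $s=(32M)^{-1/2}$,
$$W_2^2(P_x^\tau,P_y^\tau)\le C\big(T_s(x,y)+n^3e^{-M}\big).\tag{4}$$
The theorem then follows from Lemma 6(c) with $\sigma=\sqrt2\tau$, by taking $M$ to be a large universal multiple of $\log(n/\eta)$ and rescaling.

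*Step 1: removing long displacements.* Sort $x$ and $y$. Set $\tilde y_i=y_i$ if $|y_i-x_i|\le1$, and $\tilde y_i=x_i$ otherwise. Then
$$\|y-\tilde y\|^2\le4\sum_i\big(|y_i-x_i|-\tfrac12\big)_+^2.$$

By gluing, choose $U\sim\mu_x$ and $V\sim\mu_y$, with standard Gaussians $Z$ independent of $U$ and $Z'$ independent of $V$, so that $(U+sZ,V+sZ')$ is an optimal coupling. We have
$$\big(|U-V|-\tfrac12\big)_+\le|U+sZ-V-sZ'|+\big(s|Z|-\tfrac14\big)_++\big(s|Z'|-\tfrac14\big)_+.$$
The sorted coupling minimizes every convex cost of the displacement, and $\mathbf E(s|Z|-\frac14)_+^2\le e^{-M}$. Hence
$$\|y-\tilde y\|^2\le C\big(T_s(x,y)+ne^{-M}\big).$$
By Lemma 6(a) and the triangle inequality on both sides of (4), we may replace $y$ by $\tilde y$. From now on, $|x_i-y_i|\le1$ for all $i$.

*Step 2: splicing.* For $j\in\mathbb Z$, put $a_j=40j$. Cell $j$ consists of the indices $i$ with $x_i\in[a_j-20,a_j+20)$. Let $m_j$ be its size, let $x^j,y^j$ be the corresponding subvectors, and let $\Lambda_j=[y^j]-[x^j]$. Define
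$$E_j(f)=\Lambda_j\big(\Theta_{a_j}\cdot(f-f(a_j))\big),\qquad\lambda_j=\begin{cases}[x^j]+E_j,&j\text{ even},\\ [y^j]-E_j,&j\text{ odd}.\end{cases}$$
Thus $\lambda_j$ passes from $x$ to $y$ in even cells, and back in odd cells. Put $B=\max(63,C_1)$. All points of cell $j$ lie within distance $21$ of $a_j$, so $\lambda_j(1)=m_j$ and $\|\lambda_j\|_{a_j,B}\le m_j$.

Let $F_j=E_j+\Lambda_{j+1}-E_{j+1}$. Then
$$\lambda_j+\lambda_{j+1}=\begin{cases}[x^j]+[x^{j+1}]+F_j,&j\text{ even},\\ [y^j]+[y^{j+1}]-F_j,&j\text{ odd}.\end{cases}\tag{5}$$
Moreover, $F_j(f)=\Lambda(g)$ for
$$g=(\Theta_{a_j}-\Theta_{a_{j+1}})f-f(a_j)\Theta_{a_j}+f(a_{j+1})\Theta_{a_{j+1}}.$$
Indeed, $\Theta_{a_{j+1}}=0$ on the points of cell $j$, $\Theta_{a_j}=1$ on those of cell $j+1$, and $g(x_i)=g(y_i)$ in all other cells. Lemma 8, translated by $a_j$, gives
$$\|F_j\|_{a_j,B}\le3C_1S(I_j),\qquad I_j=[a_j-2,\ a_{j+1}+12].\tag{6}$$

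*Step 3: each splice is close to a complex dataset.* Fix a cell with $m=m_j\ge1$ and translate so that $a_j=0$. Write $S=S([-2,12])$. We claim that the quantity $\theta$ of Lemma 7, computed for $\lambda_j$, satisfies
$$\theta\le C_2^mS\tag{7}$$
for a universal $C_2\ge1$.

Let $\omega(t)=\prod_i(t-x_i^j)(t-y_i^j)$. By Chebyshev's theorem, a monic polynomial has modulus at least one somewhere on any interval of length four. Choose $t_0\in[3,7]$ with $|\omega(t_0)|\ge1$.

Let $\Gamma$ be the boundary of the rectangle $[-22,t_0]\times[-1,1]$ in $\mathbb C$. The roots of $\omega$ lie in $[-21,21]$. On the right side of $\Gamma$ we therefore have $|\omega|\ge|\omega(t_0)|\ge1$. On the other three sides, every factor of $\omega$ has modulus at least one. Hermite's formula
$$U(t)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\omega(\zeta)-\omega(t)}{(\zeta-t)\,\omega(\zeta)}\,d\zeta$$
thus defines a polynomial of degree less than $2m$, whose coefficients have total modulus at most $C^m$. At each root of $\omega$, it equals $\mathbf 1_{t<t_0}$.

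On the points of the cell, it follows that $\Theta-\mathbf 1_{t>t_0}=(\Theta_0-\Theta_{10})U$. The right side vanishes on the points of all other cells. Lemma 8 gives, for $k\ge0$,
$$e_k:=\Lambda_j\big((\Theta-\mathbf 1_{t>t_0})t^k\big)=\Lambda\big((\Theta_0-\Theta_{10})Ut^k\big),\qquad|e_k|\le C^mC_1^kS.$$
Since $\Lambda_j(\Theta)=\Lambda(\Theta)$, the *integer* $N=\Lambda_j(\mathbf 1_{t>t_0})=\Lambda(\Theta)-e_0$ satisfies $|N|\le C^mS$.

If $N\ne0$, then $1\le C^mS$, and (7) holds because $\theta\le1$.

If $N=0$ and $j$ is even, let $v$ consist of the entries of $x^j$ to the left of $t_0$ and the entries of $y^j$ to its right. For odd $j$, exchange the roles of $x^j$ and $y^j$. Since $N=0$, the vector $v$ has exactly $m$ entries. Also $(\lambda_j-[v])(t^k)=\pm e_k$ for $k\ge1$. This proves (7).

Set $R=16BC_2$. Lemma 7 now provides $z^j\in\mathbb C^{m_j}$, with entries within distance $R$ of $a_j$, such that
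$$\|[z^j]-\lambda_j\|_{a_j,R}\le S([a_j-2,a_j+12]).\tag{8}$$
For an empty cell, $z^j$ is empty.

*Step 4: comparison with both releases.* Let $z$ be the concatenation of the $z^j$, and put $\tau=200(R+40)$. The binomial theorem gives $\|\lambda\|_{a',R+|a-a'|}\le\|\lambda\|_{a,R}$. By (5), (6) and (8), for even $j$,
$$\big\|[z^j]+[z^{j+1}]-[x^j]-[x^{j+1}]\big\|_{a_j,R+40}\le CS(I_j).$$
For odd $j$, the same holds with $y$ in place of $x$.

Apply Proposition 2 to each nonempty pair of cells $(j,j+1)$. The pairs with $j$ even partition the indices, and so do the pairs with $j$ odd. Submultiplicativity gives
$$\mathcal E(P_z^\tau|P_x^\tau)\le e^{C\Sigma},\qquad\mathcal E(P_z^\tau|P_y^\tau)\le e^{C\Sigma},\qquad\Sigma=\sum_{j:\,m_j+m_{j+1}>0}\frac{S(I_j)^2}{m_j+m_{j+1}}.$$

Let $J$ be the variation measure $|P_z^\tau|$, normalized to a probability. Since $P_z^\tau$ has total mass one, the normalizing constant is at least one. Hence
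$$\mathrm{KL}(J\|P_x^\tau)\le\log\mathcal E(J|P_x^\tau)\le C\Sigma,$$
and likewise for $y$. Lemma 6(b) and the triangle inequality through $J$ give $W_2^2(P_x^\tau,P_y^\tau)\le C\Sigma$.

*Step 5: control of $\Sigma$.* Let $q,\tilde q$ be the quantile functions of $\mu_x*\mathcal N_s$ and $\mu_y*\mathcal N_s$. Since $|x_i-y_i|\le1$, we have $|q-\tilde q|\le1$. Put
$$A_j=\{u\in(0,1):\operatorname{dist}(q(u),I_j)\le1\}.$$
Each $u$ belongs to at most two of these sets. For a nonempty pair of cells,
$$n|A_j|\le m_j+m_{j+1}+2ne^{-1/(2s^2)}\le2(m_j+m_{j+1}).$$

The value $|G*\phi_s|(t)$ is $n$ times the measure of the set of $u$ for which $t$ lies between $q(u)$ and $\tilde q(u)$. By the Cauchy–Schwarz inequality,
$$\Big(\int_{I_j}|G*\phi_s|\Big)^2\le\Big(n\int_{A_j}|q-\tilde q|\Big)^2\le2(m_j+m_{j+1})\,n\int_{A_j}|q-\tilde q|^2.$$
There are at most $2n$ nonempty pairs, so $\Sigma\le8T_s(x,y)+4n^3e^{-2M}$. This proves (4). $\square$

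### A.5 Proof of Proposition 3: optimality of the smoothing level

Let $m=\lfloor\frac15\log n\rfloor$ and $N=\lfloor n/m\rfloor$. For $0\le i<m$, put
$$a_i=\cos\frac{2\pi i}m,\qquad b_i=\cos\frac{(2i+1)\pi}m.$$
These are the roots, with multiplicity, of the monic polynomials $2^{1-m}(\cos(m\arccos t)\mp1)$. The polynomials differ by a constant. So $a$ and $b$ have the same first $m-1$ power sums, while $|\prod_ia_i-\prod_ib_i|=2^{2-m}$.

Let $x$ consist of the $N$ translates $a+\ell n$, $1\le \ell\le N$, padded with zeros to length $n$. Define $y$ from $b$ in the same way.

*The releases can be distinguished.* With probability tending to one, no noise variable exceeds $n/4$ in modulus, and the blocks can be read from the release. Recenter each block, multiply its entries, and average over the blocks. Computed from the true blocks, this statistic has mean $\prod_ia_i$ or $\prod_ib_i$, and variance at most $2^m/N$. Since $8^m/N\to0$, Chebyshev's inequality shows that the total variation distance tends to one.

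*The smoothed measures are close.* Let $s^2=A/m$ with $A\ge2e$. Let $f_a,f_b$ be the densities of $\mu_a*\mathcal N_s$ and $\mu_b*\mathcal N_s$. The Hermite expansion and moment matching give
$$\int\frac{(f_a-f_b)^2}{\phi_s}\le\sum_{k\ge m}\frac4{k!\,s^{2k}}\le8(e/A)^m.$$
For a large universal $A$ and all large $n$, this is at most $n^{-6}$, and $s\le1$. The Cauchy–Schwarz inequality gives $\int(1+t^2)|f_a-f_b|\le3n^{-3}$.

Leaving the common mass in place shows that $W_2^2(f_a,f_b)\le2\int t^2|f_a-f_b|\le n^{-2}$. Transporting block by block gives $T_s(x,y)\le1/n$, and monotonicity extends this to larger $s$.

Finally, $\mathrm{TV}(\mu_x*\mathcal N_1,\mu_y*\mathcal N_1)\le3n^{-3}$. This proves the claim about i.i.d. samples. $\square$

### A.6 Proof of Theorem 4: datasets that differ in one record

Let $x=(a,x_2,\dots,x_n)$ and $y=(b,x_2,\dots,x_n)$. Rescale so that $\sigma=6/5$, and put $s=3/5$ and $T=T_s(x,y)$. By Lemma 6(c), it suffices to prove
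$$W_2^2(P_x^1,P_y^1)\le CT.$$
By symmetry, assume $a<b$. Put $h=\min(1,b-a)$ and $Q=P^1_{(x_2,\dots,x_n)}$.

Let $F\ge\tilde F$ be $n$ times the distribution functions of $\mu_x*\mathcal N_s$ and $\mu_y*\mathcal N_s$. The quantile formula and Fubini's theorem give
$$T=2\iint_{t<t'}\big(F(t)-\tilde F(t')\big)_+\,dt\,dt'.\tag{9}$$

*Step 1: a local change.* If $b-a\le1$, let $q=p_b$. Otherwise, let $q$ be the uniform density on $[a+\frac14,a+\frac12]$. We show that
$$W_2^2(q\star Q,P_x^1)\le CT.\tag{10}$$

Let $N(r)$ count the entries of $x$ within distance $r$ of $a$, including $x_1=a$. Put
$$V=\sup_{r\ge0}N(r)e^{-(r+2)^2}\ge e^{-4}.$$
The function $f=q-p_a$ has integral zero, and $\|f\|_u\le Che^{(r+2)^2/2}$ whenever $|u-a|\le r$. For $q=p_b$, this follows from (1) and Cauchy's estimate on the disc of radius two about $a$. For the uniform density, it follows directly from the definition and (1).

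Fix $r$, let $N=N(r)$, and label the entries counted by $N(r)$ as $x_1,\dots,x_N$. Write $p^{-S}$ for the $\star$-product of all $p_{x_j}$ with $j\notin S$. Then
$$f\star p^{-\{1\}}=\frac1N\sum_{i=1}^Nf\star p^{-\{i\}}+\frac1N\sum_{i=2}^Nf\star(p_{x_i}-p_{x_1})\star p^{-\{1,i\}}.$$
So $q\star Q$ is the image under sorting of $H\cdot\mathcal N(x,I)$, where
$$H=1+\frac1N\sum_{i=1}^N\frac{f(t_i)}{p_{x_i}(t_i)}+\frac1N\sum_{i=2}^N\frac{f(t_1)}{p_{x_1}(t_1)}\cdot\frac{(p_{x_i}-p_{x_1})(t_i)}{p_{x_i}(t_i)}.$$
The terms are orthogonal. Also $\|f\|_{x_1}\le Ch$ and $\|p_{x_i}-p_{x_1}\|_{x_i}^2\le e^{r^2}$. Hence
$$\mathcal E(q\star Q\,|\,P_x^1)\le1+Ch^2e^{(r+2)^2}/N(r).$$
Optimizing over $r$ and applying Lemma 6(b) bounds the left side of (10) by $Ch^2/V$.

It remains to show that $T\ge ch^2/V$. On $[a,a+1]$ we have $F-\tilde F\ge ch$. On $[a,a+2]$, the derivative of $\tilde F$ is at most
$$C+C\sum_{r=1}^\infty N(r)\,e^{-(r-3)_+^2/(2s^2)}\le CV,$$
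because $1/(2s^2)>1$. The integrand in (9) is therefore at least $ch/2$ for $t\in[a,a+1]$ and $0<t'-t<c'h/V$, where $c'$ is a small universal constant. This proves (10), and hence the theorem when $b-a\le1$.

*Step 2: a long displacement.* Suppose $b-a>1$, and let $q'$ be uniform on $[b-\frac12,b-\frac14]$. By reflection, Step 1 also gives $W_2^2(q'\star Q,P_y^1)\le CT$. It remains to compare $q\star Q$ with $q'\star Q$.

Use the same noisy values of $x_2,\dots,x_n$ on both sides. Add a point $A\sim q$ to the first and a point $A'\sim q'$ to the second. The squared distance between the sorted vectors is the sum of the squared gaps into which the common points cut $[A,A']$. This equals twice the area of the set of pairs $A<t<t'<A'$ for which $[t,t']$ contains no common point.

With $\rho=\sum_{i\ge2}\mathcal N(x_i,1)$ and $I=[a+\frac14,b-\frac14]$, we obtain
$$W_2^2(q\star Q,q'\star Q)\le2\iint_{t<t',\ t,t'\in I}e^{-\rho([t,t'])}\,dt\,dt'.$$
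Split $I$ into consecutive intervals of $\rho$-mass $0.1$, the last possibly lighter. Let $\ell_1,\ell_2,\dots$ be their lengths. The right side is at most
$$2\sum_{k\le k'}\ell_k\ell_{k'}e^{-0.1(k'-k-1)_+}\le C\sum_k\ell_k^2.$$

For $t<t'$ in one of these intervals, the inequality $\phi_s\le2\phi_1$ gives
$$F(t)-\tilde F(t')\ge\Phi(\tfrac5{12})-\Phi(-\tfrac5{12})-2\rho([t,t'])\ge0.1.$$
By (9), $T\ge0.1\sum_k\ell_k^2$. The triangle inequality completes the proof. $\square$

### A.7 Proof of Corollary 5: calibration

For one slice, let $J$ be the probability proportional to $\sqrt{dP_x^\sigma\,dP_y^\sigma}$. Then
$$\mathrm{KL}(J\|P_x^\sigma)+\mathrm{KL}(J\|P_y^\sigma)=D_{1/2}(P_x^\sigma\|P_y^\sigma).$$
Lemma 6(a), Lemma 6(b) and the triangle inequality give $T_\sigma\le4\sigma^2D_{1/2}$. If $\sigma\le\sigma_*$, the sum of $T_\sigma$ over the slices is at least $\sigma_*^2$. Item 1 follows from $1-\mathrm{TV}\le e^{-D_{1/2}/2}$.

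For the other items, take $\alpha=1+2\log(1/\delta)/\varepsilon$. Apply Theorem 4 for item 2, and Theorem 1 with $\eta=\varepsilon/4$ for item 3. If the constant in the assumption on $\sigma$ is large enough, then $\sigma'\ge\sigma_*$. Monotonicity then bounds the Rényi divergence in both directions by
$$C\alpha\sigma_*^2/\sigma^2+\varepsilon/4\le\varepsilon/2.$$
A two-sided bound $D_\alpha\le\beta$ implies $\big(\beta+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-indistinguishability (Mironov, 2017, Proposition 3). This gives the result. $\square$
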